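# The Complexity of Dithering by Attraction and Repulsion

Claude

*Autonomous unpublished manuscript*

## Abstract

Teuber, Steidl, Gwosdek, Schmaltz and Weickert place the dots of a halftone by minimizing a difference of convex functions. Up to an additive constant, their functional is the energy distance $D$ between the dots and the image. They solved the one-dimensional problem and left global minimization in the plane open. We give a polynomial-time approximation scheme for the planar problem. For the kernels $s^\alpha$ with $0<\alpha\le1$ and every fixed $\eta>0$, it finds dots whose error $D$ is at most $1+\eta$ times the global minimum, in time polynomial in the numbers of pixels, dots and gray levels. The image is arbitrary, and the dots may be free, restricted to the grid, or restricted to prescribed grid sites. In fixed dimension $d\ge3$ the running time is quasi-polynomial. We also prove two hardness results. For $\alpha=1$, exact planar minimization is NP-hard, both for free dots and on the grid. For $1<\alpha<2$ and prescribed sites, it is NP-hard to approximate the minimum even within a small power of the input size. Thus, for prescribed sites and unless P = NP, the distance kernel is exactly the threshold of approximability.

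## 1 Introduction

A printer renders gray by distributing black dots. If the dots must lie on a pixel grid, one speaks of halftoning or dithering, and if they may lie anywhere, of stippling. Error diffusion [11] decides the pixels one after another, whereas direct binary search [1] and electrostatic halftoning [24] improve a whole configuration by decreasing an energy.

Teuber et al. [26] proposed an energy in which the image attracts the dots and the dots repel each other, both through the Euclidean distance. They also considered other kernels, among them $s^\alpha$ with $0<\alpha<2$. In one dimension they found all minimizers. In two dimensions they obtained subsequential convergence of an algorithm to critical points. Their open questions include the computation of global minimizers and the appropriate choice of the kernel.

The functional has since become important outside of imaging. After subtracting a constant, it is a squared worst-case quadrature error [15] and the *energy distance* of statistics [25]. Its minimizers are the *support points* of Mak and Joseph [20]. They are consistent [12], the order of their error is known for regular targets [8], and they may leave the convex hull of the data [18].

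Less is known about computing them. Particle flows have saddle configurations [23]. Kernel thinning [9] and the landscape results for weighted particles in [19] bound the error in terms of the number of points, but do not compare it with the optimum of the given instance. Approximation schemes exist for maximizing the repulsion term alone [7]. They do not apply here, since attraction and repulsion almost cancel at a good halftone. Hardness is known for a different halftoning criterion, the maximal error over $2\times2$ windows [4].

In this paper, we determine the approximability of the planar problem. Let $D$ be the functional with its constant removed.

- For $0<\alpha\le1$, the minimum of $D$ can be approximated within any fixed factor $1+\eta$, in time polynomial in the numbers of pixels, dots and gray levels (Theorem 4.1).
- For $\alpha=1$, exact minimization is NP-hard, and the running time cannot be polynomial in $1/\eta$ as well unless P = NP (Theorem 5.1).
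- For $1<\alpha<2$ and prescribed sites, no constant factor can be guaranteed in polynomial time unless P = NP (Theorem 5.2).

To our knowledge, this is the first approximation scheme for energy-distance quantization in dimension greater than one.

The algorithm follows the random dissection method of Arora [2] and Arora, Raghavan and Rao [3]. That method modifies an optimal solution near the cuts of a quadtree. Here every dot interacts with every other one, and such a modification may destroy the cancellation. We therefore modify the functional and estimate the price by Fourier analysis. We use several further known ideas: decomposing a kernel into scales [10], averaging a tiling over rigid motions [14], the average Fourier decay of indicator functions [6], multipole moments [16], and trimming a state space [17]. Our first hardness proof builds an Ising model, in the spirit of [5, 22].

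Section 2 states the problem and some basic estimates. Section 3 recalls the one-dimensional case and uses it to solve a small planar instance. Section 4 contains the approximation scheme, and Section 5 the two families of hard examples. Conclusions are drawn in Section 6.

## 2 General Problem

Fix a dimension $d$ and a rational exponent $\alpha\in(0,2)$. The letters $C,c$ denote positive constants depending only on $d$ and $\alpha$.

An *instance of size $N$* consists of

- a set $P\subset\{0,\dots,N\}^d$ of at most $N$ *sites*,
- weights $w(p)\ge0$ on $P$ with a common denominator at most $N$ and with integer sum $m\le N$,
- integer capacities $\bar x(p)\le m$ with sum at least $m$.

A vector $x\in\mathbb Z^P$ is *admissible* if $0\le x\le\bar x$ and $\sum_p x(p)=m$. We identify vectors with atomic measures. In the *stippling* version, every measure $x=\sum_{k=1}^m\delta_{p_k}$ with $p_k\in\mathbb R^d$ is admissible. The functional of [26] is

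$$E=\sum_{k=1}^m\sum_{q\in P}w(q)|p_k-q|^\alpha-\sum_{k<l}|p_k-p_l|^\alpha .$$

A finitely supported signed measure $g$ is *neutral* if its total mass is zero. For such $g$ we set

$$D(g):=-\frac12\sum_{p,q}g(p)g(q)|p-q|^\alpha=c\int_{\mathbb R^d}|\hat g(\xi)|^2|\xi|^{-d-\alpha}\,d\xi , \tag{1}$$

see [25] for the second equality. Then $E=D(x-w)+\frac12\sum_{p,q}w(p)w(q)|p-q|^\alpha$. We write $D^*$ for the minimum of $D(x-w)$ over admissible $x$. By (1), $\sqrt D$ is a Hilbert norm, and for $\chi\in C_c^\infty$,

$$|\langle g,\chi\rangle|^2\le C\,D(g)\int|\hat\chi(\xi)|^2|\xi|^{d+\alpha}d\xi,\qquad \langle g,\chi\rangle:=\sum_p g(p)\chi(p). \tag{2}$$

We also need a representation by scales. Put

$$\psi(y):=(1-4|y|^2)_+^{2d+8},\qquad Tg(z,r):=\sum_p g(p)\,\psi\Big(\frac{z-p}{r}\Big).$$

With $k:=\psi*\psi$, neutrality gives

$$r^{-d}\int|Tg(z,r)|^2dz=\sum_{p,q}g(p)g(q)\Big(k\Big(\frac{p-q}r\Big)-k(0)\Big).$$

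By scaling, $\int_0^\infty(k(0)-k(y/r))r^{\alpha-1}dr=c|y|^\alpha$. Hence

$$D(g)=\int|Tg|^2d\mu,\qquad d\mu:=c\,r^{\alpha-d-1}dz\,dr. \tag{3}$$

**Remark 2.1.**

i) **Role of the constant.** Since $E-D\ge0$, a factor $1+\eta$ for $D$ implies the same factor for $E$. The converse fails, because the constant usually dominates $E$.

ii) **Images.** Halftoning is the case where $P$ is the full pixel grid and $\bar x=1$. The equilibration parameter $\lambda$ of [26] is absorbed by replacing $w$ with $w/\lambda$. The size $N$ is polynomial in the numbers of pixels, dots and equally spaced gray levels.

iii) **Visual meaning.** Formula (3) also holds with a Gaussian in place of $\psi$. Thus $D$ is a weighted integral, over all standard deviations, of the squared error after Gaussian blurring.

**Lemma 2.2. (A priori bounds)**

i) If $w$ is not itself admissible, then $D(x-w)\ge cN^{-C}$ for every admissible $x$.

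ii) If a dot has distance $R$ from the support of $w$, then $D(x-w)\ge cR^\alpha$.

iii) For $\alpha\le1$, stippling reduces, up to a factor $1+1/N$ in $D$, to an instance with sites of size $N^{O(1)}$.

**Proof:** i) Choose a site $p$ with $x(p)\ne w(p)$ or, for stippling, with $w(p)\notin\mathbb Z$. Divide the shell between the radii $1/4$ and $1/2$ around $p$ into $m+1$ open shells of equal width. One of them contains no dot. Let $\chi$ pass smoothly from $1$ to $0$ across it. Then $|\langle x-w,\chi\rangle|\ge1/N$, while the integral in (2) is at most $CN^C$.

ii) If $r\in[R/2,R]$ and $z$ is within $r/4$ of the dot, then $Tw(z,r)=0$ and $Tx(z,r)\ge c$. Apply (3).

iii) We may assume that $w$ is not admissible. Putting all dots on one site shows $D^*\le CN^3$. By ii), the minimum is attained, with all dots within distance $CN^C$ of $P$. Rounding them to $h\mathbb Z^d$ changes $D$ by at most $Cm^2h^\alpha$. By i), this is at most $D^*/N$ for a suitable integer $1/h=N^{O(1)}$. Take the relevant points of $h\mathbb Z^d$ as sites of capacity $m$, then rescale and translate. □

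## 3 One-dimensional Problem

In this section $\alpha=1$. On the line,

$$D(g)=\int_{\mathbb R}g\big((-\infty,t)\big)^2dt. \tag{4}$$

For free dots, the integrand is minimized for all $t$ at once by rounding the cumulative weight to a nearest integer. This recovers [26, Theorem 3.1]. The problem is easy because the two sides of a cut interact through a single number.

In the plane, $|y|=\frac14\int_{S^1}|y\cdot\theta|\,d\theta$ and (4) give

$$D(g)=\frac14\int_{S^1}\int_{\mathbb R}g(\{p:p\cdot\theta<t\})^2\,dt\,d\theta. \tag{5}$$

Usually the projections cannot all be optimized simultaneously. The following exception will be our binary variable in Section 5.

**Proposition 3.1. (A gray block has two states)**
Let $w=1/2$ on the four corners of the unit square. Let $\mathcal D\subset\mathbb R^4$ be the set of ordered pairs of opposite corners, and let $e_0$ be the common value of $D$ at these pairs. Then

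$$D(\delta_p+\delta_q-w)\ge e_0+c\operatorname{dist}((p,q),\mathcal D)\qquad\text{for all }p,q\in\mathbb R^2 .$$

**Proof:** For a pair in $\mathcal D$, almost every half-plane $H$ has discrepancy $\operatorname{dist}(w(H),\mathbb Z)$, which is the least possible value. By (5), these pairs are minimizers. By continuity in $\theta$, every minimizer has optimal projections in all directions. Its projections onto both axes are therefore $\{0,1\}$, so it belongs to $\mathcal D$.

Near $(p_0,q_0)\in\mathcal D$, the functional is $\frac12|p-p_0|+\frac12|q-q_0|$ plus a smooth function. Both partial gradients of that function have length $(\sqrt2-1)/2<1/2$ at $(p_0,q_0)$. This proves the estimate near $\mathcal D$. At infinity it follows from $|p-q|\le\frac14\sum_v(|p-v|+|q-v|)$, where $v$ runs through the corners. Compactness completes the proof. □

## 4 Two-dimensional Problem

Throughout this section $0<\alpha\le1$. Our main interest is $d=2$, but the argument works for every fixed $d\ge2$.

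**Theorem 4.1. (Approximation scheme)**
Let $0<\alpha\le1$ and $0<\eta<1/2$. There is a deterministic algorithm which, for every instance of size $N\ge1/\eta$, computes an admissible $x$ with

$$D(x-w)\le(1+\eta)D^* .$$

Its running time is $N^{O(\eta^{-7/2})}$ for $d=2$, and $\exp(\eta^{-O(1)}\log^{d-1}N)$ for fixed $d\ge3$. The same holds for stippling.

By Lemma 2.2 iii), it suffices to treat instances with sites. We may assume that $\eta$ is small and that $w$ is not admissible. It is enough to obtain a factor $1+C\eta$. We fix an optimal $x^*$ and put $g^*:=x^*-w$.

### 4.1 Cutting the Functional

**Sampling.** Let $M$ be a power of two of order $\eta^{-1/2}$. For each dyadic *scale* $\rho$, divide $\mathbb R^d\times(\rho/2,\rho]$ into boxes $B$. We use the grid cubes of side $\rho/M$ in $z$ and $M$ equal intervals in $r$. Put

$$\psi_B(p):=\frac1{\mu(B)}\int_B\psi\Big(\frac{z-p}r\Big)d\mu,\qquad t_B(g):=\mu(B)^{1/2}\langle g,\psi_B\rangle .$$

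Write $\rho_B$ for the scale of $B$, and $U_B$ for the closed ball of radius $\rho_B$ around the center of its cube. Then $\psi_B$ is supported in $U_B$, and

$$|\partial^\beta\psi_B|\le C\rho_B^{-|\beta|}\quad(|\beta|\le d+6),\qquad \mu(B)\le CM^{-d-1}\rho_B^\alpha .$$

We keep only the scales between dyadic numbers $\rho_{\min}\asymp N^{-C_1}$ and $\rho_{\max}\asymp N^{C_1}$.

**Lemma 4.2. (Sampling)**
If $M\sqrt\eta$ and $C_1$ are sufficiently large constants, then for all admissible $x$ and $g=x-w$,

$$(1-\eta)D(g)\le\sum_Bt_B(g)^2\le D(g).$$

**Proof:** The upper bound follows from (3) and Jensen's inequality. By Poincaré's inequality, replacing $Tg$ by its mean on every box decreases (3) by at most $CM^{-2}\int|r\nabla_{z,r}Tg|^2d\mu$. The components of $r\nabla_{z,r}Tg$ are obtained by replacing $\psi$ with $\nabla\psi$ and $-y\cdot\nabla\psi$. The derivation of (3) shows that the last integral is a constant multiple of $D(g)$.

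The omitted small scales contribute at most $C\|g\|_1^2\rho_{\min}^\alpha$. Neutrality gives $|Tg|\le C\|g\|_1N/r$, so the omitted large scales contribute at most $C\|g\|_1^2N^2\rho_{\max}^{\alpha-2}$. By Lemma 2.2 i), both are below $\eta D(g)/4$ for large $C_1$. □

**Dissection.** Let $K$ be a power of two of order $\eta^{-2}\log N$. The *cells* are the half-open dyadic cubes with sides between $\rho_{\min}$ and $K\rho_{\max}$. They form $O(\log N)$ levels, and a smallest cell contains at most one site.

We shift the whole system of cells and boxes by a uniform vector in $[0,K\rho_{\max})^d$, and then apply a uniform random rotation. Lemma 4.2 holds for every position of the system.

Each term $t_B$ is now cut along the cells of side $K\rho_B$. Let $n_B\le2^d$ be the number of these cells which meet $U_B$, and define

$$S(g):=\sum_B n_B\sum_{R\text{ of side }K\rho_B}t_B(g1_R)^2 .$$

By the Cauchy–Schwarz inequality,

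$$S(x-w)\ge(1-\eta)D(x-w)\qquad\text{for all admissible }x. \tag{6}$$

A box $B$ is *open for* a cell $Q$ of side $s$ if $K\rho_B>s$ and $U_B$ meets $Q$ without being contained in $Q$. Let $\Omega_Q$ be the set of these boxes. We will use the following consequence:

$$B\in\Omega_Q,\quad Q'\subset Q,\quad U_B\cap Q'\ne\emptyset\quad\Longrightarrow\quad B\in\Omega_{Q'} . \tag{7}$$

For a pair $(B,Q)$ put $u:=\rho_B/s$. Let $\ell:=d+6$, and let $\pi_{B,Q}$ be the Taylor polynomial of $\psi_B$ of degree $\ell-1$ at the center of $Q$. Define

$$t_{B,Q}(g):=\begin{cases}t_B(g1_Q),&u\le1,\\ \mu(B)^{1/2}\langle g1_Q,\psi_B-\pi_{B,Q}\rangle,&u>1.\end{cases}$$

If $h$ is supported in $Q$ and its moments of degree less than $\ell$ vanish, then $t_{B,Q}(h)=t_B(h)$.

The next lemma is the essential use of the assumption $\alpha\le1$.

**Lemma 4.3. (Price of a cut)**
Let $g$ be neutral, and fix a scale $\rho$ and a side $s$. Summing over all pairs $(B,Q)$ of this scale and side such that $U_B$ meets $\partial Q$, we have

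$$\mathbb E\sum_{(B,Q)} t_{B,Q}(g)^2\le C\,D(g)\begin{cases}u,&u\le1,\\u^{1-2\ell},&u>1.\end{cases}$$

**Proof:** Let $f$ be a function which moves with the system, and let $\lambda:=\max(\rho,s)$. Denote by $f_j$ its translates along the moving lattice of spacing $\lambda$. Averaging over the shift, using Plancherel's theorem, and then averaging over the rotation gives

$$\mathbb E\sum_j|\langle g,f_j\rangle|^2=(2\pi\lambda)^{-d}\int|\hat g(\xi)|^2\operatorname*{mean}_{|\zeta|=|\xi|}|\hat f(\zeta)|^2\,d\xi .$$

Suppose that $f$ is the restriction, to an axis-parallel rectangular box of diameter at most $Cb$, of a function whose derivatives of order $i\le d$ are bounded there by $Cb^{-i}$. Integrating by parts at most once in each variable yields

$$|\hat f(\zeta)|\le Cb^d\prod_{i=1}^d(1+b|\zeta_i|)^{-1}.$$

On the sphere $|\zeta|=|\xi|$, some coordinate has modulus at least $|\xi|/\sqrt d$. Integrating over the other coordinates, we find

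$$\operatorname*{mean}_{|\zeta|=|\xi|}|\hat f(\zeta)|^2\le Cb^{2d}(1+b|\xi|)^{-d-1}\le Cb^{d-\alpha}|\xi|^{-d-\alpha}.$$

The last step uses $\alpha\le1$. By (1),

$$\mathbb E\sum_j|\langle g,f_j\rangle|^2\le C\lambda^{-d}b^{d-\alpha}D(g). \tag{8}$$

The family of pairs $(B,Q)$ is periodic with period $\lambda$.

For $u\le1$, there are at most $CM^{d+1}u^{1-d}$ pairs per period. Apply (8) to $f=1_Q\psi_B$ with $b=\rho$ and multiply by $\mu(B)$. The total is at most $Cu^{1-d}u^dD(g)$.

For $u>1$, there are at most $CM^{d+1}u^d$ pairs per period. By Taylor's theorem, (8) applies to $f=u^\ell1_Q(\psi_B-\pi_{B,Q})$ with $b=s$. The total is at most $Cu^{\alpha-2\ell}D(g)$. □

We measure the influence of a cell on its exterior by two seminorms,

$$\|g\|_Q^2:=\sum_{B\in\Omega_Q}V(u)\,t_{B,Q}(g)^2,\qquad |g|_Q^2:=\sum_{B\in\Omega_Q}W(u)\,t_{B,Q}(g)^2,$$

where

$$V(u):=\begin{cases}(Ku)^{-2},&u\le1,\\K^{-2}u^{d+10},&u>1,\end{cases}\qquad W(u):=C_2\,Ku\,(1+u)^d .$$

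The constant $C_2$ is fixed in Lemma 4.5. The first seminorm will bound the size of a state, and the second will give the precision to which it is stored.

For open boxes, $Ku\in\{2,4,8,\dots\}$. Hence

$$\sum_{u\le1}V(u)u+\sum_{u>1}V(u)u^{1-2\ell}\le C/K .$$

Moreover, $S(g)$ differs from $\sum_Bt_B(g)^2$ only in the terms with $n_B>1$. These are covered by Lemma 4.3 with $u=1/K$. Summing over all levels, we obtain

$$\mathbb E\Big[(S(g^*)-D^*)_++\sum_Q\|g^*\|_Q^2\Big]\le\frac{C\log N}{K}D^* .$$

Choose the constant in $K$ large. With probability at least $1/2$, all sites then lie in one cell $Q_0$ of the top level, no site is within $N^{-C}$ of a cell boundary, and

$$S(g^*)\le(1+\eta^2)D^*,\qquad\sum_Q\|g^*\|_Q^2\le\eta^2D^* . \tag{9}$$

We call such a position of the system *good*.

### 4.2 Dynamic Programming

Fix a good position, and disregard cells without sites. We assign a *home* to each summand $n_Bt_B(g1_R)^2$ of $S$. If $U_B\subset R$, the home is the smallest cell containing $U_B$. Otherwise it is $R$. Let $S_Q$ be the sum of the summands whose home is contained in $Q$. It depends only on $g1_Q$, and $S_{Q_0}=S$.

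A *pattern* on $Q$ is an integer vector $x$ on $P\cap Q$ with $0\le x\le\bar x$ and at most $m$ dots. Its *moment vector* is $(\sum_p x(p)p^\beta)_{|\beta|<\ell}$, computed in the original integer coordinates. This vector takes $N^{O(1)}$ values.

Let $\mathcal T$ be the set of powers of two between $N^{-C_3}$ and $N^{C_3}$. We choose $C_3$ so large that $\max\mathcal T$ exceeds $\|x-w\|_Q^2$ for all patterns, and that the number of cells times $\min\mathcal T$ is at most $\eta^2D^*$. This is possible by Lemma 2.2 i).

**Algorithm (Dithering by dissection)**

Initialization: For each smallest cell $Q$, let $\mathcal L_Q$ be the list of all patterns on $Q$.

For the other cells $Q$, in order of increasing side:

1. Form all patterns obtained by adding one entry from the list of each child of $Q$.
2. For each $\tau\in\mathcal T$ and each moment vector, form the *class* of those patterns $x$ from step 1 which have this moment vector and satisfy $\|x-w\|_Q^2\le\tau$.
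3. Go through each class in order of increasing $S_Q(x-w)$. Keep $x$ if $|x-x'|_Q^2>\tau$ for all $x'$ kept earlier in this class.
4. Let $\mathcal L_Q$ consist of all kept patterns.

Output: An entry of $\mathcal L_{Q_0}$ with $m$ dots and least $S(x-w)$.

**Lemma 4.4. (Length of the lists)**
At most $\exp(CM^{d+1}K^{d-1})$ patterns are kept from each class.

**Proof:** Associate with $x$ the vector $v$ with entries $v_B:=(V(u)/\tau)^{1/2}t_{B,Q}(x-w)$, $B\in\Omega_Q$. It lies in the unit ball. With $\lambda_B:=W(u)/V(u)$, two kept patterns satisfy $\sum_B\lambda_B(v_B-v'_B)^2>1$. The coordinates with $\lambda_B\le1/8$ contribute at most $1/2$ to this sum.

Project onto the set $I$ of the remaining coordinates. The translates of the ellipsoid $\{y:\sum_I\lambda_By_B^2\le1/8\}$ by the kept vectors are disjoint, and they lie in the ball of radius $2$. Comparing volumes, their number is at most $\prod_{B\in I}2\sqrt{8\lambda_B}$.

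For $u=2^j/K\le1$ there are at most $CM^{d+1}(K/2^j)^{d-1}$ coordinates, and $\lambda_B\le C8^j$. Their contribution to the logarithm of the product is at most

$$CM^{d+1}K^{d-1}\sum_{j\ge1}j\,2^{-j(d-1)} .$$

For each $u>1$ there are at most $CM^{d+1}$ coordinates, and $\lambda_B\le CK^3u^{-9}$. Only $O(\log K)$ of these values of $u$ occur in $I$. They contribute at most $CM^{d+1}\log^2K$. □

The algorithm may discard the optimal pattern in every cell. We show that the resulting errors remain small in total.

**Lemma 4.5. (Accuracy)**
If $C_2$ is large enough, the output satisfies $S(x-w)\le(1+C\eta)D^*$.

**Proof:** We define patterns $y_Q$ and $z_Q\in\mathcal L_Q$ from the bottom up. On a smallest cell let $y_Q=z_Q=x^*1_Q$ and $\tau_Q=0$. On any other cell, let $y_Q$ be the sum of the $z_{Q'}$ over the children. Let $\tau_Q$ be the least element of $\mathcal T$ with $\|y_Q-w\|_Q^2\le\tau_Q$.

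Step 3 provides a kept pattern $z_Q$ in the corresponding class, possibly $y_Q$ itself, such that $h_Q:=z_Q-y_Q$ satisfies

$$S_Q(z_Q-w)\le S_Q(y_Q-w),\qquad|h_Q|_Q^2\le\tau_Q,\qquad\|h_Q\|_Q^2\le4\tau_Q. \tag{10}$$

The moments of $h_Q$ of degree less than $\ell$ vanish. In particular, $z_Q$ has as many dots as $x^*1_Q$. Furthermore,

$$y_Q=x^*1_Q+H_Q,\qquad H_Q:=\sum_{Q'\subsetneq Q}h_{Q'} .$$

Put

$$\Theta:=\sum_Q\tau_Q,\qquad F_B:=\sum_{Q:\,B\in\Omega_Q}|t_B(h_Q)| .$$

A box is open for at most $C(1+u)^d$ cells of each level. Hence $\sum_{Q:B\in\Omega_Q}1/W(u)\le C/C_2$. The Cauchy–Schwarz inequality and (10) give

$$\sum_BF_B^2\le\frac C{C_2}\Theta . \tag{11}$$

We next bound $\sum_Q\|H_Q\|_Q^2$. By (7), $|t_B(H_Q)|\le F_B$ for $B\in\Omega_Q$. The terms with $u\le1$ therefore contribute at most $C\sum_BF_B^2$.

Now let $u>1$. A cell has at most $2^{dj}$ descendants $j$ levels below it, so

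$$t_B(H_Q)^2\le\sum_{j\ge1}2^{(d+1)j}\sum_{Q'\ j\text{ levels below }Q}t_B(h_{Q'})^2 .$$

The ratio belonging to $(B,Q')$ is $2^ju$, and $V(u)=2^{-(d+10)j}V(2^ju)$. By (7) and (10), the terms with $u>1$ contribute at most

$$\sum_{j\ge1}2^{-9j}\sum_{Q'}\|h_{Q'}\|_{Q'}^2\le\frac4{511}\Theta .$$

Since $\tau_Q\le4\|g^*\|_Q^2+4\|H_Q\|_Q^2+\min\mathcal T$, we conclude from (9) and (11) that

$$\Theta\le5\eta^2D^*+\Big(\frac C{C_2}+\frac{16}{511}\Big)\Theta .$$

For large $C_2$ this gives $\Theta\le10\eta^2D^*$, and hence $\sum_BF_B^2\le C\eta^2D^*$.

Let $S'_Q$ be the sum of the summands whose home is exactly $Q$. Iterating the first inequality in (10) yields

$$S(z_{Q_0}-w)\le\sum_QS'_Q(y_Q-w).$$

A summand with home $Q$ enters the right side as $n_B\big(t_B(g^*1_Q)+t_B(H_Q)\big)^2$. By the definition of its home, $B$ is open for every proper subcell of $Q$ which meets $U_B$. Thus $|t_B(H_Q)|\le F_B$ again. Each box occurs in at most $2^d$ nonzero summands, so the triangle inequality in $\ell^2$ gives

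$$S(z_{Q_0}-w)^{1/2}\le S(g^*)^{1/2}+2^d\Big(\sum_BF_B^2\Big)^{1/2}\le(1+C\eta)\sqrt{D^*}.$$

The output is at least as good as $z_{Q_0}$. □

**Proof of Theorem 4.1:** For a good position, (6) and Lemma 4.5 give $D(x-w)\le(1+C\eta)D^*$. There are $N^{O(1)}$ cells, classes and relevant boxes, and a cell has at most $2^d$ children. By Lemma 4.4, the number of operations is

$$N^{O(1)}\exp(CM^{d+1}K^{d-1}).$$

Inserting $M\asymp\eta^{-1/2}$ and $K\asymp\eta^{-2}\log N$ gives the stated bounds.

It remains to remove real arithmetic and randomness. Apart from (9) and the range of $\mathcal T$, Lemmas 4.4 and 4.5 use only two properties of the linear functionals. The coefficients of $t_B$ vanish outside $U_B$, and on $Q$ those of $t_{B,Q}-t_B$ are given by a polynomial of degree less than $\ell$.

We may therefore replace the coefficients of $t_B$ and of these polynomials by rational approximations with error $N^{-C}$, which quadrature provides in polynomial time. By Lemma 2.2 i), a sufficiently large $C$ changes (6) and (9) only by replacing $\eta$ with $2\eta$.

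For the same reason, a good position need only be known to accuracy $N^{-C}$. The assignment of sites to cells is unaffected, since the sites stay away from the cell boundaries. We run the algorithm for all $N^{O(1)}$ positions in such a net which put the sites into one top cell, and return the output with the least value of $S$. □

## 5 Hard Examples

In this section $d=2$. We give two constructions which show the limits of Theorem 4.1.

**First example.** We use a white image containing widely separated gray blocks.

**Theorem 5.1. (Exact minimization is hard)**
Let $\alpha=1$. For some constant $C$, it is NP-hard to approximate $D^*$ within a factor $1+N^{-C}$. This holds for halftoning on the full grid and for stippling, even if $w$ takes only the values $0$ and $1/2$.

**Proof:** We reduce from the maximum cut problem for a simple graph with $n$ vertices and edge set $\mathcal E$, which is NP-hard [13]. We may assume that $n$ is large.

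*Step 1: From dots to spins.* Let $A\subset\mathbb Z^2$ be finite, and let the integer $s$ exceed a large constant times $|A|^2$. Place the block of Proposition 3.1 at each point of $sA$. In its two optimal states, the block at $sa$ has the error

$$\frac{\sigma_a}2\big(\delta_{(0,0)}+\delta_{(1,1)}-\delta_{(1,0)}-\delta_{(0,1)}\big),\qquad\sigma_a=\pm1,$$

translated by $sa$. If all blocks are in these states, Taylor expansion gives

$$D=|A|e_0-\frac1{4s^3}\big(\Phi(\sigma)+O(|A|^2s^{-2})\big), \tag{12}$$

where

$$\Phi(\sigma):=\sum_{\{a,a'\}\subset A}J(a-a')\sigma_a\sigma_{a'},\qquad J(y):=\partial_1^2\partial_2^2|y|=\frac{2|y|^4-15y_1^2y_2^2}{|y|^7}.$$

We claim that every stippling minimizer has this form. By (12), $D^*\le C|A|$. By Lemma 2.2 ii), every dot of a minimizer lies within $C|A|$ of a block. If some block did not receive exactly two dots, (2) with a bump function of radius $s/4$ would give $D^*\ge cs$, a contradiction.

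Thus the error is a sum of neutral clusters of diameter at most $C|A|$. The interaction between different clusters is Lipschitz in each dot, with constant $C|A|^2/s$. By Proposition 3.1, moving every pair of dots to the nearest pair of opposite corners strictly decreases $D$, unless no dot moves. This proves the claim. In particular, halftoning and stippling have the same minimizers.

*Step 2: Choice of $A$.* Put

$$h:=n^6,\qquad\Lambda:=n^{26},\qquad\kappa:=\tfrac12(nh)^{-3}=\tfrac12n^{-21}.$$

Represent vertex $i$ by the horizontal *rod*

$$\{(k,ih):\ k\in\mathbb Z,\ -i\Lambda\le k\le(n^2+i)\Lambda\}.$$

Let the $e$-th edge join $i<j$, and put $y:=(j-i)h$. We have $J(0,y)>0$, $J(y,y)<-\kappa$ and $|\partial_1J(\cdot,y)|\le Ch^{-4}$. Hence there is an integer $t_e\in[0,y]$ with

$$J(t_e,y)=-\kappa+O(h^{-4}).$$

Remove the two points $(e\Lambda,ih)$ and $(e\Lambda+t_e,jh)$ from their rods. Let $A$ consist of the points which remain after all edges have been treated, and take $s:=n^{60}$. The image has polynomial size and can be constructed in polynomial time.

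Since $\int_{\mathbb R}J(t,y)\,dt=0$ for $y\ne0$, Poisson summation and repeated integration by parts give

$$\sum_{k\in\mathbb Z}J(k,y)=O(h^{-10})\qquad\text{for }|y|\ge h.$$

Together with $|J(y)|\le C|y|^{-3}$, this shows that for every half-line $I$ with endpoint $t$,

$$\Big|\sum_{k\in I}J(k,y)\Big|\le\frac C{t^2+h^2}+Ch^{-10}\qquad\text{for }|y|\ge h. \tag{13}$$

*Step 3: The rods are rigid.* Within a rod all couplings are positive, and consecutive points have coupling at least $1/4$. Let $\Phi_0$ be the sum of all couplings within rods. If $\sigma$ has $k$ sign changes along the rods, its interaction within rods is at most $\Phi_0-k/2$.

To bound the interaction between rods, give each removed point the spin of its left neighbor. The spins of a rod, extended by zero, are a combination of indicator functions of half-lines. There is one for each sign change and one for each end. By (13), each half-line interacts with another rod by $O(1/h)$. Each removed point interacts with another rod by $O(h^{-2})$. The total interaction between rods is therefore $O((k+1)n^2/h)$. Hence every maximizer of $\Phi$ has $k=0$.

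*Step 4: The rods encode the graph.* Let rod $i$ have the constant spin $\sigma_i$. Write each rod as a complete rod minus its removed points.

The ends of different rods are at horizontal distance at least $\Lambda$. Summing (13) over the shorter rod shows that two complete rods interact by $O(\Lambda^{-1}+n^{28}h^{-10})=O(n^{-26})$. A removed point interacts with another complete rod by $O(\Lambda^{-2}+h^{-10})$. Removed points belonging to different edges interact by $O(\Lambda^{-3})$. Only the pairs belonging to the same edge remain, so

$$\Phi(\sigma)=\Phi_0-\kappa\sum_{\{i,j\}\in\mathcal E}\sigma_i\sigma_j+O(n^{-22}).$$

The sum equals $|\mathcal E|$ minus twice the size of the cut defined by $\sigma$. By (12), knowing $D^*$ up to an error $\kappa/(16s^3)$ determines the size of a maximum cut. Since $D^*\le C|A|$, an inverse polynomial relative error suffices. □

**Second example.** For $\alpha>1$, many tiny displacements can transport mass much more cheaply than one long displacement. With prescribed sites, this allows us to build cheap wires of limited capacity.

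**Theorem 5.2. (Inapproximability for $\alpha>1$)**
Let $1<\alpha<2$. There is $\gamma>0$ such that, for planar instances with prescribed sites of capacity one, it is NP-hard to approximate $D^*$ within a factor $N^\gamma$.

**Proof:** We use the following NP-complete problem of Moore and Robson [21]. A formula has three unnegated variables in each clause, each variable occurs in exactly three clauses, and the incidence graph is planar. One asks for an assignment with exactly one true variable in each clause. We may assume that the number of variables is divisible by three, since otherwise no such assignment exists.

*Step 1: Construction.* Draw the incidence graph without crossings along a square grid of polynomial size [27]. Call the grid points of the drawing *nodes* and its unit segments *links*. A node is a variable, a clause or a *relay* of degree two. Let $n$ be a large bound for the numbers of nodes and links and for the side of the grid. Put

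$$H:=n^{\lceil4/(\alpha-1)\rceil},\qquad L:=\lfloor H^{2\alpha-1}\rfloor,\qquad\varepsilon:=\frac1{6H},$$

and enlarge the drawing by the factor $L$. Note that $H/L\to0$ as $n\to\infty$.

Every node is a site, with weight $1/2$ for a variable, $5/6$ for a clause and $0$ for a relay. For the link from $v$ to $v+Le$, where $e$ is a coordinate vector, place a *triple* at each point

$$a=v+ke+le^\perp,\qquad k,l\in\mathbb Z,\quad 3H\le k\le L-3H,\quad0\le l<H .$$

The triple consists of the sites $a,\ a+\varepsilon e,\ a-\varepsilon e$ with weights $1,0,0$. Thus a link consists of $H$ parallel rows of triples. The total weight is an integer. After scaling by $6H$ and translating, we have an instance of size $N=n^{O(1)}$. We compute before this scaling, which does not affect ratios.

*Step 2: A satisfying assignment gives $D^*\le Cn^2H^\alpha$.* Put a dot on every clause and on every true variable. Along the paths from a true variable to its clauses, displace the dot of every triple by $\varepsilon$ towards the clause. For a false variable, displace it in the opposite direction.

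If the displacement is $\varepsilon e'$, the error of the triple is

$$\delta_{a+\varepsilon e'}-\delta_a=f_a+\varepsilon(\delta_{a+e'}-\delta_a).$$

Here $f_a$ has zero mass and zero first moment, and $D(f_a)\le4\varepsilon^\alpha$. By Taylor's theorem, the inner product of $f_a$ and $f_{a'}$ associated with $D$ is $O(\varepsilon^2|a-a'|^{\alpha-4})$ for $|a-a'|\ge3$. This is summable over $\mathbb Z^2$. Consequently, on each link,

$$D\Big(\sum_af_a\Big)\le CLH\varepsilon^\alpha\le CH^\alpha .$$

The other terms telescope along the rows. They leave masses $\pm1/6$ within distance $CH$ of the two ends of each link. Together with the error at the node itself, these form a neutral cluster at every node. Indeed, a variable has error $\pm1/2$ and receives $\mp3/6$. A clause has error $1/6$ and receives $1/6-2/6$. At a relay the two masses cancel. Each cluster has $D\le CH^\alpha$. The triangle inequality for $\sqrt D$ proves the claim.

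*Step 3: If $D^*\le c_0L/n$, with $c_0$ small, the formula is satisfiable.* Let $g$ be an optimal error. Call a triple *bad* if it does not contain exactly one dot. Around each bad triple take a bump of radius $1/2$ which equals $\pm1$ on the triple, according to the sign of its error. These bumps have disjoint supports. Applying (2) to their sum, and bounding the integral by the squared Sobolev norm of order two, shows that there are at most $CD^*$ bad triples.

Let $\Gamma$ be the curved unit square bounded by the arcs

$$y_1=\pm\tfrac12+\tfrac1{10}(1-4y_2^2),\qquad y_2=\pm\tfrac12+\tfrac1{10}(1-4y_1^2).$$

Its integer translates tile the plane. The arcs have nonzero curvature, so the divergence theorem and van der Corput's lemma give $|\widehat{1_\Gamma}(\xi)|\le C|\xi|^{-3/2}$. Put $\chi:=1_{L\Gamma}*1_{[0,1]^2}$. Since $1<\alpha<2$,

$$|\hat\chi(\xi)|^2\le CL|\xi|^{-3}\min(1,|\xi|^{-2})\le CL|\xi|^{-2-\alpha}.$$

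Choose $z$ uniformly in the disc of radius $L/10$ around the origin. For each node $v$ put $\chi_v:=\chi(\cdot-v-z)$. By Plancherel's theorem and (1),

$$\mathbb E\sum_v\langle g,\chi_v\rangle^2\le CL^{-2}\int|\hat g|^2|\hat\chi|^2d\xi\le CD^*/L .$$

The probability that some bad triple lies within distance $3$ of the boundary of a tile $v+z+L\Gamma$ is also at most $CD^*/L$. For small $c_0$, we can therefore fix $z$ such that no bad triple does so and

$$\sum_v|\langle g,\chi_v\rangle|\le\frac1{100}. \tag{14}$$

Every bad triple now contributes an integer to $\langle g,\chi_v\rangle$. Let $\theta_{vv'}$ be the contribution of the other triples of the link $vv'$. These triples are neutral, and $\chi_v+\chi_{v'}=1$ on the link. Hence $\theta_{vv'}=-\theta_{v'v}$.

Each row crosses the boundary between the two tiles once. Convolution with the unit square averages this crossing point over an interval of length one. The segments traversed by forward displacements cover at most length $\varepsilon$ of that interval. The same holds for backward displacements, which contribute with the opposite sign. Thus each row contributes at most $\varepsilon$ in modulus. We obtain

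$$|\theta_{vv'}|\le\frac16,\qquad\sum_{v'}\theta_{vv'}\equiv w(v)+\langle g,\chi_v\rangle\pmod1 .$$

At a variable, this forces all three numbers $\theta_{vv'}$ to be within $|\langle g,\chi_v\rangle|$ of the same value $\pm1/6$. Declare the variable true if that value is $-1/6$. At a relay, the two numbers are opposite up to $|\langle g,\chi_v\rangle|$.

By (14), a clause therefore receives $1/6$ from each true variable and $-1/6$ from each false one, up to $1/100$ in each case. The sum of these ideal values belongs to $\{\pm1/2,\pm1/6\}$ and is congruent to $5/6$ up to $4/100$. So it is $-1/6$, and exactly one variable of the clause is true.

The ratio of the thresholds in Steps 3 and 2 is at least $cH^{\alpha-1}n^{-3}\ge cn$. This exceeds $N^\gamma$ for a sufficiently small $\gamma>0$. □

## 6 Conclusions

For the distance kernel of [26], planar dithering is NP-hard, but its global minimum can be approximated to any fixed relative accuracy in polynomial time. Among the power kernels with prescribed sites, approximability ends exactly at the distance kernel, unless P = NP. The two sides of this threshold have the same origin. The averaged power spectrum of a planar region decays like $|\xi|^{-3}$, which is the spectral weight of $D$ for $\alpha=1$.

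The exponent in our running time is large, so the algorithm is not a practical replacement for descent methods. It remains open whether the exponent can be made independent of $\eta$, and whether polynomial time is possible for $d\ge3$. Theorem 5.2 relies on forbidding most positions. The approximability for $1<\alpha<2$ on the full grid or with free dots is therefore also open.

## References

[1] M. Analoui and J. P. Allebach. Model-based halftoning using direct binary search. *Proc. SPIE*, 1666:96–108, 1992.

[2] S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *Journal of the ACM*, 45:753–782, 1998.

[3] S. Arora, P. Raghavan, and S. Rao. Approximation schemes for Euclidean k-medians and related problems. In *Proc. STOC*, pages 106–113, 1998.

[4] T. Asano, T. Matsui, and T. Tokuyama. Optimal roundings of sequences and matrices. *Nordic Journal of Computing*, 7:241–256, 2000.

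[5] F. Barahona. On the computational complexity of Ising spin glass models. *Journal of Physics A*, 15:3241–3253, 1982.

[6] L. Brandolini, S. Hofmann, and A. Iosevich. Sharp rate of average decay of the Fourier transform of a bounded set. *Geometric and Functional Analysis*, 13:671–680, 2003.

[7] A. Cevallos, F. Eisenbrand, and R. Zenklusen. Max-sum diversity via convex programming. In *Proc. SoCG*, 2016.

[8] F. Colasanto, M. Focardi, M. Fornasier, and F. Mattesini. Sharp rates of MMD empirical estimation with power kernels. arXiv:2605.18497, 2026.

[9] R. Dwivedi and L. Mackey. Kernel thinning. *Journal of Machine Learning Research*, 25, 2024.

[10] C. Fefferman and R. de la Llave. Relativistic stability of matter I. *Revista Matemática Iberoamericana*, 2:119–213, 1986.

[11] R. W. Floyd and L. Steinberg. An adaptive algorithm for spatial grey scale. *Proc. Society of Information Display*, 17:75–77, 1976.

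[12] M. Fornasier, J. Haškovec, and G. Steidl. Consistency of variational continuous-domain quantization via kinetic theory. *Applicable Analysis*, 92:1283–1298, 2013.

[13] M. R. Garey, D. S. Johnson, and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1:237–267, 1976.

[14] G. M. Graf and D. Schenker. On the molecular limit of Coulomb gases. *Communications in Mathematical Physics*, 174:215–227, 1995.

[15] M. Gräf, D. Potts, and G. Steidl. Quadrature errors, discrepancies, and their relations to halftoning on the torus and the sphere. *SIAM Journal on Scientific Computing*, 34:A2760–A2791, 2012.

[16] L. Greengard and V. Rokhlin. A fast algorithm for particle simulations. *Journal of Computational Physics*, 73:325–348, 1987.

[17] O. H. Ibarra and C. E. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. *Journal of the ACM*, 22:463–468, 1975.

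[18] Z. Li. Unconstrained support points can leave a convex support. arXiv:2611.00514, 2026.

[19] T. J. Logarajah, J. Knoblauch, and L. Sharrock. On the optimisation landscape of overparameterised weighted MMD. arXiv:2610.19861, 2026.

[20] S. Mak and V. R. Joseph. Support points. *Annals of Statistics*, 46:2562–2592, 2018.

[21] C. Moore and J. M. Robson. Hard tiling problems with simple tiles. *Discrete & Computational Geometry*, 26:573–590, 2001.

[22] H. Pichler, S.-T. Wang, L. Zhou, S. Choi, and M. D. Lukin. Computational complexity of the Rydberg blockade in two dimensions. arXiv:1809.04954, 2018.

[23] M. Rosenzweig, D. Slepčev, and L. Wang. Wasserstein gradient flows of Maximum Mean Discrepancy with energy kernels. arXiv:2608.01182, 2026.

[24] C. Schmaltz, P. Gwosdek, A. Bruhn, and J. Weickert. Electrostatic halftoning. *Computer Graphics Forum*, 29:2313–2327, 2010.

[25] G. J. Székely and M. L. Rizzo. Energy statistics: A class of statistics based on distances. *Journal of Statistical Planning and Inference*, 143:1249–1272, 2013.

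[26] T. Teuber, G. Steidl, P. Gwosdek, C. Schmaltz, and J. Weickert. Dithering by differences of convex functions. *SIAM Journal on Imaging Sciences*, 4:79–108, 2011.

[27] L. G. Valiant. Universality considerations in VLSI circuits. *IEEE Transactions on Computers*, 30:135–140, 1981.
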